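# Flow map learning with delay-feature libraries: superlinear growth of the training-error exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear vector autoregressive models (NVAR), or next-generation reservoir computers (NG-RC), predict the next state of a dynamical system by a least-squares fit of monomials in present and past states. For a polynomial vector field, the root-mean-square training error scales as $\Delta t^m$. We study how $m$ depends on the monomial degree $M$ and the number $\Gamma$ of time taps. The known lower bounds on $m$ are linear in $M$. For generic quadratic fields we prove that $m=\Gamma M$ exactly. For generic fields of degree at least three, linear growth fails in every dimension: two taps already give $m/M\to\infty$. For scalar equations we obtain a complete classification: $m$ is of order $M^\Gamma$, except for an explicit class of algebraic flows, where it is of order $M$. The superlinear exponents require readout weights that diverge as $\Delta t\to0$.

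## I. Introduction

Next-generation reservoir computing [1] replaces a recurrent network by an explicit library of delayed states and their products. The resulting model is a nonlinear vector autoregressive process [2,3], trained by linear regression. Its readout can be interpreted as a numerical integrator [4], and closely spaced delays make the regression ill-conditioned [5].

Gross [6] derived scaling laws for the training error of these models. For a generic polynomial vector field of degree $p$ and instantaneous monomials of degree at most $M$, the exponent is $r^*+1$, where $r^*=\lfloor (M-1)/(p-1)\rfloor$. With $\Gamma$ taps, Ref. [6] gives

$$m\ge\max\{r^*+1,\Gamma\}. \tag{1.1}$$

The Hermite extrapolation behind classical multistep multiderivative methods [7] raises this to $\Gamma(r^*+1)$. Both bounds are linear in $M$, and both come from predictors with bounded weights. Least squares is free to use unbounded weights.

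Our analysis draws on several lines of work. Formal solutions that blow up in finite time are the basis of the Kovalevskaya method [8]. Algebraic relations between solutions of scalar equations are studied in [9,10], and orders of vanishing of polynomials on trajectories in [11,12]. Polynomial spaces on transcendental manifolds are treated in [13]. We also use the dimension counts that detect algebraicity of formal germs [14], positivity of ideal sheaves [15,16], Hermite–Padé forms for binomial functions [17], and vector fields modulo primes [14,18,19].

Here we show that the least-squares exponent generically exceeds every linear bound once $p\ge3$, and we determine its exact order of growth in one dimension. To our knowledge, these results are new. The proofs are given in the appendices.

## II. NVAR/NG-RC model

Let $\dot x=f(x)$, $x\in\mathbb R^d$, where $f$ is a polynomial of degree $p=q+1\ge2$ with top homogeneous part $g$. Write $h=\Delta t$, $\xi=f\cdot\nabla$, and $F_j=\xi^jx$. The delayed states are

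$$X_k=\Phi_{-kh}(x)=\sum_{j\ge0}\frac{(-kh)^j}{j!}F_j(x),\qquad \deg F_j\le1+qj, \tag{2.1}$$

and the target is $X_{-1}=\Phi_h(x)$. As in [6], we consider the unregularized population error

$$\varepsilon(h)^2=\sum_{i=1}^d\min_{\deg P\le M}\int\bigl|X_{-1,i}-P(X_0,\dots,X_{\Gamma-1})\bigr|^2\,d\mu(x).$$

The probability measure $\mu$ has compact support, which is not contained in an algebraic hypersurface. Unless the fit is exact for all small $h$, Lemma 3 gives

$$\varepsilon(h)=c\,h^{m}(1+O(h)),\qquad c>0,$$

with an integer $m=m(M,\Gamma)$ independent of $\mu$. We assume $M,\Gamma\ge1$ throughout.

## III. Learning Markovian systems with delay-feature libraries

### A. Scaling laws

We use three definitions.

- The field $f$ is *generic* if its coefficients are algebraically independent over $\mathbb Q$. Lebesgue-almost every field is generic.
- A vector $w\in\mathbb C^d\setminus\{0\}$ is a *nonresonant balance* if $g(w)=w$ and $Dg(w)$ has no eigenvalue in $\{0,-1,-2,\dots\}$. Generic fields have one.
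- A scalar $f$ is *exceptional* if $f=a(x-x_0)^p$, or if its complex roots are simple and the values of $f'$ at these roots have rational ratios.

**Theorem 1.**

1. *Quadratic fields.* If $p=2$ and $f$ has a nonresonant balance, then
$$m(M,\Gamma)=\Gamma M.$$
2. *Fields of higher degree.* If $p\ge3$ and $f$ is generic, then for every $d\ge1$ and $\Gamma\ge2$,
$$\lim_{M\to\infty}\frac{m(M,\Gamma)}{M}=\infty .$$
3. *Scalar fields.* Let $d=1$ and fix $\Gamma$. There are constants $c,C>0$ such that, for all $M$,
$$cM^\Gamma\le m(M,\Gamma)\le CM^\Gamma$$
if $f$ is not exceptional, and $cM\le m(M,\Gamma)\le CM$ if $f$ is exceptional.

The scalar library has $\binom{M+\Gamma}{\Gamma}$ features. For a non-exceptional field, the exponent is therefore proportional to the full size of the library.

### B. Readout weights

The next statement includes the classical Hermite bound and shows what a larger exponent costs.

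**Proposition 2.** For every $f$, one has $m\ge\Gamma(r^*+1)$. If $f$ has a nonresonant balance, a readout with coefficients in $h^{-J}\mathbb C[[h]]$, $J\ge0$, has an error of order at most

$$q^\Gamma\,\Gamma M+(q^{\Gamma+1}-1)J. \tag{3.1}$$

For $q=1$, the bound does not depend on $J$ and meets the lower bound. This proves part 1 of Theorem 1. For $q\ge2$, it shows that no predictor with bounded weights attains superlinear exponents.

The role of the degree can be seen near a blow-up. There the reciprocal state $\sigma\sim1/|x|$ changes by about $h\sigma^{1-q}$ in one step. Its difference quotient grows like $|x|^{q-1}$, which is unbounded exactly when $p\ge3$. Appendix D constructs polynomial features of degree $o(K)$ that play the part of the $K$-th power of this quotient.

## IV. Model systems

For the Halvorsen benchmark of [6], $g=(-y^2,-z^2,-x^2)$. At $w=-(1,1,1)$, the eigenvalues of $Dg(w)$ are $2$ and $2e^{\pm2\pi\mathrm i/3}$. Hence $m=\Gamma M$ for all parameter values. For $M=\Gamma=3$ the exponent is $9$, whereas (1.1) gives $3$.

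For $\dot x=x(1-x)(x+a)$ with $a\ne0,-1$, the values of $f'$ at the roots are $a$, $-(1+a)$ and $-a(1+a)$. The exponent is of order $M$ for rational $a$, and of order $M^\Gamma$ for irrational $a$.

The Lorenz-63, Sprott and Rabinovich–Fabrikant systems used in [6] are not generic, and we make no claim about their exact exponents.

## V. Summary

The effect of delay features depends on the degree of the vector field. For generic quadratic fields, $\Gamma$ taps multiply the exponent by exactly $\Gamma$. For generic fields of higher degree, a single delay multiplies it by a factor that tends to infinity with $M$. For non-exceptional scalar fields, that factor is of order $M^{\Gamma-1}$ with $\Gamma$ taps.

For $d\ge2$ we prove superlinear growth but do not determine its rate. All statements concern $h\to0$ at fixed $M$, with noiseless data and exact arithmetic. They make no assertion about the stability of autonomous forecasts.

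## Appendix A: The exponent and its linear bounds

### 1. Reduction to formal series

Let $V_M\subset\mathbb C[x]((h))$ be the span over $\mathbb C((h))$ of the monomials of degree at most $M$ in $X_0,\dots,X_{\Gamma-1}$.

**Lemma 3.** Put $m=\min_i\sup_{P\in V_M}\operatorname{ord}_h(X_{-1,i}-P)$. The suprema are attained. If $m<\infty$, then $\varepsilon(h)=ch^m(1+O(h))$ with $c>0$. Otherwise $\varepsilon(h)=0$ for small $h$.

*Proof.* Taking real parts, we may use real coefficients. Integration against $\mu$ defines a bilinear form on $\mathbb R[x]((h))$. For $\phi\ne0$, the series $\langle\phi,\phi\rangle$ has order $2\operatorname{ord}_h\phi$ and a positive leading coefficient.

Choose a basis of $V_M$ consisting of monomials. Its Gram matrix is invertible and has convergent entries. The orthogonal projections of the target and of the remaining monomials thus have coefficients meromorphic at $h=0$. For small $h\ne0$, they evaluate to the least-squares projections. The remaining monomials have zero residual, so $\varepsilon^2=\sum_i\langle R_i,R_i\rangle$, where $R_i$ is the residual of $X_{-1,i}$. For $v\in V_M$, the identity $\langle R_i+v,R_i+v\rangle=\langle R_i,R_i\rangle+\langle v,v\rangle$ gives $\operatorname{ord}_h(R_i+v)\le\operatorname{ord}_hR_i$. ∎

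We will also use $\eta=h^{1/q}$. Allowing coefficients in $\mathbb C((\eta))$ does not change $m$, since non-integer powers of $h$ can be discarded.

### 2. Polar solutions

A nonresonant balance determines a unique formal solution

$$\gamma(\sigma)=w\sigma^{-1}+\sum_{j\ge0}c_j\sigma^j,\qquad -\sigma^{1-q}\gamma'(\sigma)=f(\gamma(\sigma)). \tag{A1}$$

Indeed, the equation expresses $(j+Dg(w))c_j$ as a polynomial in the earlier coefficients. We call $\gamma$ the *polar solution*. Its time variable is $-\sigma^q/q$. By Taylor's formula, the substitution $x=\gamma(\sigma)$, $h=\sigma^q\theta$ gives

$$X_k=\gamma(\sigma_k),\qquad \sigma_k=\sigma(1+qk\theta)^{1/q}. \tag{A2}$$

**Lemma 4.** Let $S\subset\mathbb Z$ be finite and nonempty. Let $H$ be a polynomial in $(\sigma_k)_{k\in S}$ and $h$, homogeneous of degree $\nu$ for $\deg\sigma_k=1$, $\deg h=q$. For a tuple $\boldsymbol\omega$ of $q$-th roots of unity, put

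$$H_{\boldsymbol\omega}(\theta)=H\bigl((\omega_k(1+qk\theta)^{1/q})_{k\in S},\theta\bigr).$$

Either all $H_{\boldsymbol\omega}$ vanish identically, or each has order at most $q^{|S|-1}\nu$ at $\theta=0$.

*Proof.* With $t=1/\theta$, we have $t^{\nu/q}H_{\boldsymbol\omega}=H((\omega_k(t+qk)^{1/q})_k,1)$. The branch points $-qk$ are distinct, so analytic continuation permutes these functions transitively. The product of all $H_{\boldsymbol\omega}$ is a polynomial in $\theta$. Each factor is $O(|\theta|^{\nu/q})$ at infinity, so its degree is at most $q^{|S|-1}\nu$. ∎

### 3. Proof of Proposition 2

Hermite extrapolation from $\Gamma$ nodes of multiplicity $r^*+1$ gives constants $a_{kj}$ with

$$X_{-1}=\sum_{k=0}^{\Gamma-1}\sum_{j=0}^{r^*}a_{kj}h^jF_j(X_k)+O\bigl(h^{\Gamma(r^*+1)}\bigr).$$

The sum has degree at most $M$, which proves the lower bound.

For the upper bound, choose $i$ with $w_i\ne0$ and let $P$ be the $i$-th component of the readout. In independent variables $\sigma_k,h$, form the power series

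$$h^J\sigma_{-1}\prod_{k=0}^{\Gamma-1}\sigma_k^M\cdot\bigl[\gamma_i(\sigma_{-1})-P(\gamma(\sigma_0),\dots,\gamma(\sigma_{\Gamma-1}))\bigr].$$

Its homogeneous part of degree $\nu=\Gamma M+qJ$ is

$$H=w_ih^J\prod_{k=0}^{\Gamma-1}\sigma_k^M+\sigma_{-1}H'. \tag{A3}$$

The function $H_{\mathbf 1}$ is nonzero at $\theta=1/q$, where only $\sigma_{-1}$ vanishes. If the error has order $m'$, then (A2) shows that $\theta^{J+m'}$ divides $H_{\mathbf 1}$. Lemma 4 gives $J+m'\le q^\Gamma\nu$, which is (3.1). In particular, $m$ is finite. ∎

## Appendix B: Scalar vector fields

Let $d=1$. A nonresonant balance exists, because $Dg(w)=p$. The polar solution is the local inverse of $\sigma(x)=(q\int_x^\infty du/f(u))^{1/q}$. Constants in this appendix depend only on $f$ and the set of taps.

### 1. A zero estimate in two variables

**Lemma 5.** Let $f$ be non-exceptional and $\omega$ a primitive $q$-th root of unity. If $Q(u_1,u_2)\ne0$ has degree less than $D_i$ in $u_i$, then

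$$\operatorname{ord}_\sigma Q(\gamma(\omega\sigma),\gamma(\sigma))\le CD_1D_2 .$$

*Proof.* We first show that the branch $(u_1,u_2)=(\gamma(\omega\sigma),\gamma(\sigma))$ is not algebraic, using the residue argument of [9,10]. Write

$$\frac{dx}{f}=dU_0+\sum_{j\ge1}\lambda_j\frac{dU_j}{U_j},$$

where the $U_j$ are rational and the $\lambda_j$ form a basis of the group generated by the residues. Each term on the right has the form $A(x)\,dx/f$ with a polynomial $A$ of degree less than $q$.

Suppose the branch lies on an algebraic curve. The pullbacks of $dx/f$ by $u_1$ and $u_2$ agree on it. Comparing residues shows that $U_j(u_1)/U_j(u_2)$ is constant for $j\ge1$. Hence the two pullbacks of each term agree, and $A(\gamma(\omega\sigma))=A(\gamma(\sigma))$. For $A\ne0$ this gives $\omega^{\deg A}=1$, so $A$ is constant.

If a logarithmic term occurs, the roots of $f$ are therefore simple and the residues have rational ratios. Otherwise $dx/f=dU_0$. The degree of $U_0$ is then $p$ minus the number of distinct roots, and its multiplicity at infinity is $q$, so there is only one root. In both cases $f$ is exceptional, a contradiction.

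Now put $v_i=1/u_i$. Clearing denominators only increases the order, so it suffices to treat polynomials in $(v_1,v_2)$. The field

$$\mathcal D=(v_1v_2)^q\bigl(f(u_1)\partial_{u_1}+f(u_2)\partial_{u_2}\bigr)$$

is polynomial in these coordinates. It is tangent to the branch and does not lower orders along it.

Let $Q$ be irreducible of bidegree $(a,b)$ and vanish at the origin. If $Q\nmid\mathcal DQ$, its order is at most the local intersection number of $Q$ and $\mathcal DQ$. By Bézout's theorem, this is at most $2ab+p(a+b)$. If $Q\mid\mathcal DQ$, its zero set is an axis or contains one of the $q$ branches of $\sigma(u_1)^q=\sigma(u_2)^q$. There are finitely many such $Q$ up to scaling, and each has finite order. Summing over irreducible factors proves the lemma. ∎

### 2. Leading terms

Give $h^jx^i$ the weight $i-qj$. By (2.1), a nonzero polynomial $\phi$ in the $X_k$ over $\mathbb C((h))$ has a largest weight $\operatorname{wt}\phi$. Among its terms of that weight, let $h^{j(\phi)}x^{e(\phi)}$ have the smallest exponents. Then

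$$\operatorname{ord}_h\phi\le j(\phi),\qquad e(\phi)=\operatorname{wt}\phi+qj(\phi).$$

With $y=\eta x$, the series $\phi^\sharp=\eta^{\operatorname{wt}\phi}\phi$ lies in $\mathbb C[[y,\eta]]$, and $\phi^\sharp(y,0)$ has order $e(\phi)$. Thus $e$ is additive on products and unchanged by factors in $\mathbb C((h))$. After the substitution (A2), the lowest power of $\sigma$ in $\phi$ is $\sigma^{-\operatorname{wt}\phi}$, and its coefficient has order $j(\phi)$ in $\theta$.

**Lemma 6.** Let $f$ be non-exceptional and $S\subset\mathbb Z$ finite. Let $P$ be a polynomial over $\mathbb C[[h]]$, not divisible by $h$, of degree less than $D_k$ in its $k$-th variable. Then $\phi=P((X_k)_{k\in S})$ is nonzero and $j(\phi)\le C\prod_{k\in S}D_k$.

*Proof.* We use induction on $|S|$; the empty case is trivial. Put $D=\prod_kD_k$ and decompose

$$\prod_k\sigma_k^{D_k}\cdot P\bigl((\gamma(\sigma_k))_k\bigr)=\sum_\nu H_\nu$$

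into homogeneous parts. By Lemma 4, the least $\nu=\nu_0$ with $(H_\nu)_{\boldsymbol\omega}\ne0$ does not depend on $\boldsymbol\omega$. Taking $\boldsymbol\omega=\mathbf1$ gives $j(\phi)\le q^{|S|-1}\nu_0$. It remains to show $\nu_0\le CD$, for which we use a different $\boldsymbol\omega$.

Fix $k_0\in S$, put $D'=D/D_{k_0}$, and write $P=\sum_aX_{k_0}^aP_a$. Some $P_a$ is not divisible by $h$. By induction, the least $h$-order $v$ of the series $P_a((X_k)_{k\ne k_0})$ is at most $CD'$. Their coefficients $p_a(x)$ of $h^v$ have degree at most $CD'$, by (2.1).

Take $\omega_{k_0}=\omega$ and $\omega_k=1$ for $k\ne k_0$. The coefficient of $\theta^v$ in $\sum_\nu\sigma^\nu(H_\nu)_{\boldsymbol\omega}$ is a nonzero constant times

$$\sigma^{qv+\sum_kD_k}\sum_a\gamma(\omega\sigma)^a\,p_a(\gamma(\sigma)).$$

By Lemma 5, this series is nonzero and has order at most $CD$. Hence $\nu_0\le CD$. ∎

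### 3. Proof of Theorem 1, part 3

*Upper bound, non-exceptional case.* For $P\in V_M$, multiply $X_{-1}-P$ by the least power $h^J$, $J\ge0$, that clears the poles of its coefficients. The result is not divisible by $h$ and is linear in $X_{-1}$. Lemma 6 gives $\operatorname{ord}_h(X_{-1}-P)\le C(M+1)^\Gamma$.

*Lower bound, non-exceptional case.* By Lemma 6, $V_M$ has dimension $n=\binom{M+\Gamma}{\Gamma}$, and $e(\phi)\le CM^\Gamma$ for all nonzero $\phi\in V_M$. By linear algebra over $\mathbb C((h))$, some nonzero $\phi\in V_M$ has vanishing coefficients of $x^0,\dots,x^{n-2}$. For this element, $e(\phi)\ge n-1$. We thus obtain $\phi_a\in V_{2^a}$ with

$$2^{a\Gamma}/\Gamma!\le e_a:=e(\phi_a)\le C2^{a\Gamma}\qquad(a\ge0).$$

The ratios $e_{a+1}/e_a$ are bounded. Successive division by $e_A,\dots,e_0$ writes every integer $0\le i\le e_A$ as $i=n'+\sum_{a\le A}n_ae_a$, with $n'$ and all $n_a$ bounded by a constant. Then $\psi_i=x^{n'}\prod_a\phi_a^{n_a}$ has degree at most $C'2^A$ and satisfies $e(\psi_i)=i$.

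For large $M$, choose $A$ maximal with $C'2^A\le M$, and put $K=e_A\ge cM^\Gamma$. The series $\psi_0^\sharp,\dots,\psi_K^\sharp$ are triangular modulo $\eta$. They therefore form a basis of $\mathbb C[[y,\eta]]/(y^{K+1})$ over $\mathbb C[[\eta]]$. Expanding $\eta X_{-1}$ in this basis leaves a remainder divisible by $y^{K+1}=\eta^{K+1}x^{K+1}$. Hence $m\ge K/q$. The finitely many small $M$ are covered by $m\ge1$.

*Exceptional case.* Proposition 2 gives $m\ge\Gamma M/q$. Here $dx/f$ is $dU$ or $\lambda\,dU/U$ for a rational $U$, so each $X_k$ is algebraic over $\mathbb C((h))(x)$. The map $y\mapsto(X_{-1},\dots,X_{\Gamma-1})$ thus embeds the open unit disc over $\overline{\mathbb C((h))}$ in an irreducible algebraic curve that does not depend on $M$.

Let $\phi=X_{-1}-P$ with $P\in V_M$. The nonvanishing of (A3) gives $\phi\ne0$ and $\operatorname{wt}\phi\ge1$. By Weierstrass preparation, $\phi^\sharp$ has $e(\phi)$ zeros in the disc, counted with multiplicity. Bézout's theorem gives $e(\phi)\le CM$. Hence $\operatorname{ord}_h\phi\le j(\phi)\le e(\phi)/q\le CM$. ∎

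For $p\ge3$, the ratio of the values of $f'$ at two roots is a nonconstant rational function of the roots. A generic scalar field is therefore non-exceptional, and part 2 follows for $d=1$.

## Appendix C: Generic vector fields

Put $G_k=(g\cdot\nabla)^ky$. The time $-1$ map of $g$ is $\Psi_0(y)=\sum_k(-1)^kG_k(y)/k!$, and $G_k$ is homogeneous of degree $1+qk$.

**Lemma 7.** Let $f$ be generic.

(i) The field $g$ vanishes only at $0$. The nonzero solutions of $g(w)=w$ form a finite nonempty set. At each, $Dg(w)$ has eigenvalues $p,\nu_2,\dots,\nu_d$ with the $\nu_i$ algebraically independent.

(ii) If $d\ge2$, no polar solution lies on an algebraic curve.

(iii) Let $d\ge2$ and $p\ge3$. If $(b(s),\Psi_0(b(s)))$ is a branch at the origin of an algebraic curve, then $b$ lies on a line $\mathbb Cw$ with $g(w)=w$.

### 1. Proof of (i) and (ii)

The pairs $(g,[w])$ with $g(w)=0$ form a variety of smaller dimension than the space of fields $g$. A generic $g$ thus defines an endomorphism of $\mathbb P^{d-1}$, which has a fixed point.

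The pairs $(g,w)$ with $g(w)=w\ne0$ form an irreducible $\mathbb Q$-variety of the same dimension as the space of fields. Every pair over a generic $g$ is a generic point of it, and there are finitely many such pairs. On this variety, the characteristic polynomial of $Dg(w)$ on $\mathbb C^d/\mathbb Cw$ takes all monic values. This proves (i).

Likewise, $(f,w)$ is a generic point of the variety of pairs $(f,w)$. The coefficients in (A1) are rational functions on it, regular at nonresonant balances. A polynomial relation of given degree between $\gamma_1$ and $\gamma_2$ is expressed by the vanishing of minors, so it would persist at every nonresonant pair. But the field

$$\dot x_1=x_1^p,\qquad \dot x_i=q(x_1^qx_i+x_i-1)\quad(i\ge2)$$

has the nonresonant balance $e_1$, with $\gamma_1=1/\sigma$ and $\gamma_2=(e^{-\sigma^q}-1+\sigma^q)/\sigma^q$. These are algebraically independent. This proves (ii), in the spirit of Jouanolou's theorem [20].

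### 2. Proof of (iii)

For a sequence indexed by the primes, write $a_\ell\equiv0$ if some finitely generated ring $A\subset\mathbb C$ satisfies $a_\ell\in\ell A$ for all large $\ell$. Nonzero constant factors can be cancelled by enlarging $A$. We need the following specialization property:

> If $H_\ell$ are integer polynomials and $H_\ell(a)\equiv0$, then $H_\ell(a)\in\ell\,\mathbb Z[a]$ for large $\ell$. Hence the congruence holds on the whole $\mathbb Q$-Zariski closure of $a$.

To see this, put $A_0=\mathbb Z[a]\subset A$. By generic freeness, $A[1/c]$ is free over $A_0[1/c]$ for some nonzero $c\in A_0$. So $H_\ell(a)\in\ell A_0[1/c]$. For large $\ell$, the ring $A_0/cA_0$ has no $\ell$-torsion. Then $c$ is not a zero divisor modulo $\ell$, and the property follows.

*Step 1: congruences along the branch.* Choose a rational local parameter $s$ on the curve. By Eisenstein's theorem, the coefficients of the algebraic series $b$ and $\Psi_0(b)$ lie in a finitely generated ring, which we enlarge to contain those of $g$. Write $b=s^\kappa w(s)$ with $w(0)\ne0$.

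Multiply $\Psi_0(b)$ by $\ell$ and reduce modulo $\ell$ and $s^{\kappa(1+2\ell q)}$. Only the terms with $\ell\le k<2\ell$ survive, and their sum is zero. In characteristic $\ell$, the operator $(g\cdot\nabla)^\ell$ is a derivation, so $G_{\ell+i}=DG_i\,G_\ell$. The sum is thus a unit times $(I+O(s))G_\ell(b)$. It follows that

$$G_\ell(w(s))=0\quad\text{modulo }(\ell,\,s^{\kappa\ell q}). \tag{C1}$$

*Step 2: the tangent direction is invariant.* Suppose $g(w(0))$ is not parallel to $w(0)$. Move this direction to $e_1$ by a linear change of coordinates defined over the field generated by the ratios $w_i(0)/w_j(0)$. Then multiply the field by a new transcendental scalar. The $\mathbb Q$-closure $\mathcal X$ of the resulting field is a cone of codimension at most $d-1$, and $G_\ell(e_1)\equiv0$ on it.

Put $\beta=(g_i(e_1))_{i\ge2}$. The last $d-1$ components of $G_\ell(e_1)$ vanish when $\beta=0$. They thus equal $\mathbf A_\ell\beta$, where $\mathbf A_\ell$ is a matrix of integer polynomials in the coefficients of $g$. At the generic point of $\mathcal X$ we have $\beta\ne0$, so cancellation gives $\det\mathbf A_\ell\equiv0$. This also holds on all of $\mathcal X$.

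Consider the $d$-dimensional linear family, with parameters $(a,\beta)$,

$$\dot y_1=ay_1^p,\qquad \dot y_i=ay_1^qy_i+y_1^{p-3}\bigl((\mathrm ia+\beta_i)y_i+\beta_iy_1\bigr)(y_1-y_i)^2,$$

where $\mathrm i=\sqrt{-1}$. It meets $\mathcal X$ at a nonzero point with algebraic coordinates.

We compute $G_\ell(e_1)$ on this family from the Hochschild–Deligne identity [18, Sec. 5], valid for a derivation $D$ in characteristic $\ell$:

$$(\phi D)^\ell=\phi^\ell D^\ell-\phi\,D^{\ell-1}(\phi^{\ell-1})\,D.$$

Fix $i$, and put $c=\mathrm ia+\beta_i$, $z=y_i/y_1$ and $v=1/(1-z)$. On functions of $(y_1,v)$, the field is $y_1^qD$, where

$$D=ay_1\partial_{y_1}+D_0,\qquad D_0=(c+\beta_i-c/v)\,\partial_v.$$

The identity gives

$$(y_1^qD)^\ell=y_1^{q\ell}(D^\ell-a^{\ell-1}D),\qquad D_0^\ell=c(c+\beta_i)^{\ell-2}v^{-\ell}D_0.$$

At $e_1$ we have $y_1=v=1$, $z=0$ and $D_0z=\beta_i$. Modulo $\ell$, the $i$-th component of $G_\ell(e_1)$ is therefore

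$$\beta_i\bigl[c(c+\beta_i)^{\ell-2}-a^{\ell-1}\bigr]. \tag{C2}$$

Suppose some $\beta_i\ne0$ at the intersection point. Reduce (C2) at the infinitely many primes of degree one of the number field in question. If $a=0$, the bracket reduces to $1/2$, which is impossible. If $a\ne0$, its vanishing forces $c+\beta_i\ne0$ and $c/(c+\beta_i)=1$, again impossible.

Hence $\beta=0$ and $a\ne0$. Differentiating (C2) in $\beta$ gives $\mathbf A_\ell=(\mathrm i^{\ell-1}-1)a^{\ell-1}I$ modulo $\ell$. This is invertible for large primes $\ell=3\bmod4$, contradicting $\det\mathbf A_\ell\equiv0$.

*Step 3: the branch is straight.* By Step 2 and (i), we can choose coordinates with $w(0)\parallel e_1$, $g(e_1)=e_1$ and $Dg(e_1)$ diagonal. Write $w(s)=w_1(s)(1,z(s))$. The $i$-th component of $G_\ell(1,z)$, $i\ge2$, is

$$\prod_{k=0}^{\ell-1}(\nu_i+qk)\,z_i+O(|z|^2).$$

If $z(s)\ne0$, its lowest coefficient in (C1) gives $\nu_i^\ell-\nu_i\equiv0$ for some $i$. By the specialization property, $\nu_i^\ell-\nu_i\in\ell\,\mathbb Z[\nu_i]$ for large $\ell$. This is false because $\nu_i$ is transcendental. Hence $z(s)=0$. ∎

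## Appendix D: Superlinear growth in dimension $d\ge2$

Let $f$ be generic, with $d\ge2$ and $q\ge2$. Since $m$ is nondecreasing in $\Gamma$, we take $\Gamma=2$. Put $y=\eta x$ and $R=\mathbb C[[y,\eta]]$, with maximal ideal $\mathfrak m$. By (2.1), $\eta X_{-1}$ and $\Psi=\eta X_1$ lie in $R^d$, and $\Psi(y,0)=\Psi_0(y)$. An element of $\mathfrak m^k$ has $\eta$-order at least $k$ at fixed $x$, and conversely.

**Proposition 8.** For every $\delta>0$, there are integers $K,a\ge1$ and finitely many $P_i\in\mathbb C[[\eta]][y,y']$ of degree at most $\delta K$ such that $\hat P_i=P_i(y,\Psi)$ satisfy

$$\hat P_i\in\mathfrak m^{qK},\qquad \eta^K\mathfrak m^a\subset\sum_i\hat P_iR .$$

### 1. Proof of Theorem 1, part 2

Put $Q_i=\eta^{-K}\hat P_i$. These features have degree at most $\delta K$ and $\eta$-order at least $(q-1)K$ at fixed $x$. Every $\phi\in R$ can be written as

$$\phi=\phi_0+\sum_iQ_i\phi_i,$$

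where $\phi_0$ is a polynomial of degree less than $a$ and $\phi_i\in R$. Start with a component of $\eta X_{-1}$ and iterate this decomposition $t=\lfloor(M-a)/(\delta K)\rfloor$ times. We obtain a readout of degree at most $M$ and a remainder of $\eta$-order at least $(q-1)Kt$. Thus $qm+1\ge(q-1)Kt$, and

$$\liminf_{M\to\infty}\frac mM\ge\frac{q-1}{q\delta}.$$

As $\delta$ is arbitrary, the claim follows. ∎

The rest of this appendix proves Proposition 8. We encode its two requirements in an ideal sheaf and show that a small twist makes this sheaf positive.

### 2. Contact with non-algebraic germs

For an irreducible curve $B$ and an ideal $\mathfrak a$ not vanishing on it, let $\deg_B\mathfrak a$ be the total order of vanishing of $\mathfrak a$ on the normalization of $B$.

**Lemma 9.** Let $X$ be projective with a very ample line bundle $L$. Let $\mathfrak j$ be an ideal of the completed local ring at $o\in X$, with maximal ideal $\mathfrak n$. Suppose a closed set $W_0$ contains every irreducible curve that has a branch at $o$ on which $\mathfrak j$ vanishes. Then, for every $\delta>0$ and all large $K$,

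$$\deg_B(\mathfrak j+\mathfrak n^K)\le\delta K\,(L\cdot B)\qquad\text{for all irreducible curves }B\not\subset W_0 .$$

*Proof.* We prove the bound for curves in an irreducible $W\ni o$, $W\not\subset W_0$, by induction on $e=\dim W\ge1$.

First, $\dim\hat{\mathcal O}_{W,o}/\mathfrak j<e$. Otherwise $\mathfrak j$ vanishes in the completion at some point of the normalization of $W$ over $o$. A curve through that point, not contained in the preimage of $W_0$, contradicts the hypothesis.

So $\hat{\mathcal O}_{W,o}/(\mathfrak j+\mathfrak n^K)$ has length $O(K^{e-1})$, whereas $h^0(W,L^{\lfloor\delta K\rfloor})$ grows like $K^e$. For some $K_1$, a nonzero section of $L^{\lfloor\delta K_1\rfloor}$ on $W$ lies in $\mathfrak j+\mathfrak n^{K_1}$. This gives the bound at $K_1$ for curves outside its zero set. The bound persists for $K\ge K_1$, because $\min(\alpha,K\kappa)/K$ is nonincreasing in $K$ for $\alpha,\kappa\ge0$. The remaining curves lie in finitely many subvarieties of smaller dimension. ∎

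### 3. Coordinates at infinity

Fix a balance and choose linear coordinates in which it is $e_1$. Put $s=1/x_1$ and $z_i=x_i/x_1$ for $i\ge2$. The derivation $D=-s^q\xi$ of $\mathbb C[[s,z]]$ preserves the ideal $(s)$. Its linear part has eigenvalues $1$ and $\rho_i=1-\nu_i$, which are linearly independent over $\mathbb Q$ by Lemma 7(i).

Hence $D$ is bijective on $(s^q)$, and we can solve $D(\sigma^q)=qs^q$ with $\sigma=s(1+O(s,z))$. The field $-\sigma^q\xi$ has the same linear part as $D$. Since this is nonresonant, Poincaré's formal linearization theorem gives coordinates $(\sigma,\zeta_2,\dots,\zeta_d)$ with

$$\xi\sigma^q=-q,\qquad \xi\zeta_i=-\rho_i\sigma^{-q}\zeta_i. \tag{D1}$$

The curve $\zeta=0$ is the polar solution. Modulo $s$, the $\zeta_i$ generate the same ideal as the $z_i$. A prime will denote the same functions of the second state $x'=y'/\eta$.

### 4. The ideal sheaf

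Let $Y$ be the blow-up of $\mathbb P^d\times\mathbb P^d\times\operatorname{Spec}\mathbb C[[\eta]]$ at $y=y'=\eta=0$. Its special fibre consists of the exceptional divisor $E\cong\mathbb P^{2d}$ and the strict transform $E'$ of $\{\eta=0\}$.

Put $H=\mathcal O(1,1)$ and $L=H^2(-E)$. The bundles $H$ and $H(-E)$ are globally generated, and $L$ is very ample. Curves $B$ in the special fibre therefore satisfy $H\cdot B\le L\cdot B$ and $|E\cdot B|\le L\cdot B$.

Let $N\ge1$ and $n\ge q$ be integers, and set $K=n(N+1)$.

*The ideal $\mathfrak b$.* If $u$ is a local equation of $E$, let $\mathfrak b$ be generated by $u^{qK}$ and the components of $(y'-\Psi)/u$. It is the unit ideal outside the diagonal $\{y=y'\}\subset E$. Its pullback to $E$ is a quotient of $\mathcal O(-1)^d\oplus\mathcal O(qK)$, so $(\mathfrak b\otimes L)|_E$ is globally generated.

*The curves $Z_w$.* For each line $\mathbb Cw$, use the coordinates of Sec. D3 and put $\tau=1/y_1$, $\tau'=1/y_1'$. Let $Z_w\subset E'$ be the strict transform of

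$$z=z'=0,\qquad \tau'^q-\tau^q=q.$$

This smooth Fermat curve contains the graph of $\Psi_0$ over the line. It meets $E$ at the $q$ points $[w:\omega w:0]$ with $\omega^q=1$. Curves belonging to different lines are disjoint.

Along $Z_w\setminus E$, local coordinates are $(\tau,z,\tau',z',\eta)$, with $s=\eta\tau$ and $s'=\eta\tau'$. At the points of $Z_w\cap E$, they are $(u,s,z,z',s'/s)$ with $u=y_1$. There $\eta=us$ and $E'=\{s=0\}$.

The functions $s,z,s',z'$ are thus regular along $Z_w$ and vanish on it. So $\sigma,\zeta,\sigma',\zeta'$ are formal functions along $Z_w$. The quotients $\sigma/\eta$ and $\sigma'/\eta$ have at most simple poles along $E$, and restrict to $\tau$ and $\tau'$ on $Z_w$.

*The ideal $\mathfrak c$.* Put $T=(\sigma'^q-\sigma^q)/\eta^q-q$, regarded as a formal section of $\mathcal O(qE)$. Along $Z_w$, let $\mathfrak c$ be generated by

$$T,\qquad(\zeta_i,\zeta_i')^N\quad(2\le i\le d),\qquad\mathcal O(-KE').$$

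The sections $T,\zeta,\zeta'$ generate the ideal of $Z_w$ in $E'$. Hence $\mathfrak c$ contains a power of the ideal of $Z_w$ in $Y$. It thus defines an algebraic ideal sheaf with zero set $\bigcup_wZ_w$. Finally, put

$$\mathfrak a=\mathfrak b\cap\mathfrak c .$$

### 5. Positivity

**Lemma 10.** The pullback of $\mathfrak a(nE)$ to $Z_w$ has global sections that generate it at the generic point.

*Proof.* Fix $i$. The exponents $c+b\rho_i$, with $0\le c<n$ and $0\le b\le N$, are $K$ distinct numbers. By Vandermonde's determinant, the functions $\lambda^{c+b\rho_i}$ span all jets modulo $(\lambda-1)^K$. So there are binary forms $A_{ab}$ of degree $n$, for $0\le a,b\le N$, with

$$A_{ab}(1,\lambda)=\delta_{ab}\lambda^n+\text{lower powers},\qquad \sum_bA_{ab}(1,\lambda)\lambda^{b\rho_i}=O\bigl((\lambda-1)^K\bigr).$$

In particular, $\det A\ne0$. Consider

$$T,\qquad(\sigma'-\sigma)^K,\qquad R_{ia}=\sum_bA_{ab}(\sigma/\eta,\sigma'/\eta)\,\zeta_i^{N-b}(\zeta_i')^{b}. \tag{D2}$$

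These are formal sections of $\mathfrak c(nE)$ along $Z_w$. They generate it at the generic point, where $\det A(\tau,\tau')\ne0$ and $\tau'\ne\tau$.

It remains to check that they lie in $\mathfrak b(nE)$ at $[w:w:0]$, the only point of $Z_w$ where $\mathfrak b$ is nontrivial. Modulo $(y'-\Psi)/u$, the completed local ring is $\mathbb C[[u,s,z]]$. In this ring, passing to primed functions is the operator $\exp(-h\xi)$, and $h=u^qs^q$. By (D1),

$$\sigma'^q=\sigma^q+qh,\qquad \lambda:=\sigma'/\sigma=1+O(u^q),\qquad\zeta_i'=\lambda^{\rho_i}\zeta_i.$$

Hence $T=0$, and both $(\sigma'-\sigma)^K$ and $u^nR_{ia}$ are divisible by $u^{qK}$. ∎

Fix $\delta>0$ and $N\ge1/\delta$, so that $n\le\delta K$.

**Lemma 11.** For large $n$, every irreducible curve $B$ in the special fibre other than the $Z_w$ satisfies $\deg_B\mathfrak c\le\delta K(L\cdot B)$. If $B\not\subset E$, then also $\deg_B\mathfrak b\le\delta K(L\cdot B)$.

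*Proof.* Suppose $B\not\subset E$, so that $B\subset E'$. On $E'$, the ideal $\mathfrak c$ contains the $dN$-th power of the ideal of $\bigcup Z_w$. Thus $\deg_B\mathfrak c\le CN(L\cdot B)$, which suffices for large $n$.

On $E'$, the ideal $\mathfrak b$ contains the pullback of $(y'-\Psi_0(y))+(y,y')^{qK}$. Apply Lemma 9 on $\mathbb P^d\times\mathbb P^d$, with $W_0$ the union of the images of the $Z_w$. Its hypothesis holds by Lemma 7(iii). This gives the bound for $\mathfrak b$.

Now suppose $B\subset E$. At each of the finitely many points of $Z_w\cap E$, the ideal $\mathfrak c\,\mathcal O_E$ contains $\mathfrak j+\mathfrak n^{K+dN}$, where

$$\mathfrak j=\bigl((\sigma'/s)^q-(\sigma/s)^q\bigr)+\sum_i(\zeta_i,\zeta_i')^N.$$

This ideal does not depend on $n$. Its zero set is a formal curve $(x,x')=(\gamma(\sigma),\gamma(\omega\sigma))$, which is not algebraic by Lemma 7(ii). Lemma 9 applies with $W_0=\emptyset$. ∎

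### 6. Proof of Proposition 8

Take $n$ large, with $\delta K\ge1$, and put $M_0=\lceil2\delta K\rceil$. Let $\pi:\tilde Y\to Y$ be the blow-up of $\mathfrak a$, and let $\mathcal N=\mathfrak a\mathcal O_{\tilde Y}$. We claim that $\mathcal N\otimes\pi^*L^{M_0}$ is nef on the special fibre.

Let a smooth projective curve map to that fibre, and let $\varphi$ be the induced map to $Y$. On this curve, $\mathcal N$ is a line-bundle quotient of $\varphi^*\mathfrak a$. Write $l=\deg\varphi^*L$. There are four cases.

1. If $\varphi$ is constant, $\mathcal N$ is globally generated.
2. If the image is some $Z_w$, Lemma 10 gives a nonzero section of $\mathcal N(nE)$. Hence $\deg\mathcal N\ge-nl$.
3. Suppose the image is another curve $B\subset E$. The map $\varphi^*\mathfrak b\otimes\varphi^*\mathfrak c\to\mathcal N$ is generically surjective, since $\mathfrak c$ is trivial at the generic point of $B$. It factors through $\varphi^*\mathfrak c$ modulo torsion, which has degree at least $-\delta Kl$ by Lemma 11. As $(\mathfrak b\otimes L)|_E$ is globally generated, $\deg\mathcal N\ge-(1+\delta K)l$.
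4. For the remaining curves, the same map and both bounds of Lemma 11 give $\deg\mathcal N\ge-2\delta Kl$.

This proves the claim.

We now use standard positivity results [16, Chap. 1], as in [15]. The bundle $\mathcal N\otimes\pi^*L^b$ is ample for large $b$. A positive combination of a nef and an ample class is ample, so $\mathcal N\otimes\pi^*L^{M_0+1}$ is ample on the special fibre. It is therefore ample on $\tilde Y$, the base being local.

For large $k$, we have $\pi_*\mathcal N^k=\mathfrak a^k$ and the higher direct images vanish. By Serre vanishing on $\tilde Y$, the sheaf $\mathfrak a^k\otimes L^{k(M_0+1)}$ is then Castelnuovo–Mumford $0$-regular with respect to $L$. Hence it is globally generated. Its generating sections are polynomials $P_i\in\mathbb C[[\eta]][y,y']$ of degree at most

$$4k(M_0+1)\le16\,\delta Kk.$$

In the chart $u=\eta$, with coordinates $(x,x',\eta)$, we have $\mathfrak b=(\eta^{qK},x'-X_1)$. So $\hat P_i$ has $\eta$-order at least $qKk$ at fixed $x$, that is, $\hat P_i\in\mathfrak m^{qKk}$.

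Away from $E$, the $P_i$ generate $\mathfrak a^k=\mathfrak c^k$, which contains $\eta^{Kk}$. The module $(P_i,\eta^{Kk})/(P_i)$ over $\mathbb C[[\eta]][y,y']$ is thus supported at the origin. It is annihilated by $(y,y',\eta)^a$ for some $a$. Substituting $y'=\Psi$ gives $\eta^{Kk}\mathfrak m^a\subset\sum_i\hat P_iR$.

This is Proposition 8, with $Kk$ in place of $K$ and $16\delta$ in place of $\delta$. ∎
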